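# A Nonlinear Digest Design for Deterministic and Size-Optimal Heavy Changer Detection against a Stored Epoch

Claude

*Autonomous unpublished manuscript*

**Abstract**

To find the keys whose traffic changes sharply between two epochs, a summary of the first epoch must be stored or transmitted. Suppose that the total change over $n$ keys is at most $\Delta$, and that the change of every key is wanted within $\epsilon\Delta$. Randomized sketches can miss heavy changers, while deterministic linear sketches need $\Omega(\epsilon^{-2})$ counters when $n\ge\epsilon^{-2}$. We show that this quadratic cost is avoidable if the detector holds the second epoch or a linear sketch of it. We construct a deterministic nonlinear digest of $O(\epsilon^{-1}\log n)$ bits, which is optimal in that range of $n$. We then characterize the optimal digest size for every bounded workload of linear queries, for large traffic volumes and up to logarithmic factors and a constant factor in $\epsilon$. As a consequence, nonlinearity never gains more than a square root in the same sense. Finally, we give a digest with polylogarithmic overhead that is computed and decoded in polynomial time, given the per-key sums and a table sampled once. Our results concern the summary that is stored or sent, not the working memory used during an epoch.

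## 1. Introduction

Operators find attacks, failures, and packet loss by comparing traffic with a baseline, such as an earlier epoch or the traffic seen at an upstream router. A key whose volume differs from the baseline by at least a threshold $\phi$ is a *heavy changer*. Let $U$ bound the volume of an epoch, let $\Delta$ bound the total change, and write $H=U/\phi$ and $\epsilon=\phi/\Delta$. There are at most $1/\epsilon$ heavy changers, so one hopes for a baseline summary of about that size. Two requirements stand in the way:

- *Large but stable traffic.* The volume $U$ may be far larger than $\Delta$. When the summary is formed, any large flow may still turn out to be a heavy changer.
- *No missed keys.* An attacker may know the hash functions and the summary. The guarantee should therefore hold for every later epoch.

Counter-based summaries [15] and the LD-Sketch of Huang and Lee [9] have no false negatives, but their size grows with $H$. Randomized linear sketches [3, 4] scale with $1/\epsilon$, but opposite changes can cancel in them. Deterministic linear sketches meet both requirements with $O(\epsilon^{-2}\log n)$ counters, and they need $\Omega(\epsilon^{-2})$ counters [8, 17]. Huang and Lee identify the lack of linearity as the reason why counter-based summaries are hard to use for change detection. This raises the question of whether the baseline summary should be linear at all.

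We show that the best baseline summary is nonlinear. Our summary, which we call a *digest*, rounds the baseline to a nearby codeword and keeps a short fingerprint of that codeword. The rounding cells are nearly spherical, so the later epoch narrows the codeword down to a short list, from which the fingerprint selects it. Our contributions are the following:

- We construct a deterministic digest of $O(\epsilon^{-1}\log n)$ bits (Theorem 1). For $n\ge\epsilon^{-2}$, this is within a constant factor of the cost of merely naming the heavy changers. The digest can be computed from, and decoded against, a one-pass linear sketch, but with no bound on running time.
- We extend the design to every bounded workload of linear queries, and prove a lower bound that also covers interactive zero-error protocols (Theorem 2). For large volumes, the bounds match up to logarithmic factors and a constant factor in $\epsilon$. Heavy changer detection exhibits essentially the largest possible gap between linear and nonlinear summaries (Corollary 2).
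- We construct a digest of $O(\epsilon^{-1}(\log n+\log^3H))$ bits with deterministic polynomial-time encoding and decoding (Theorem 3). It works from the per-key sums and uses a random table that, with high probability, is valid for all inputs at once.

Section 2 states the problem. Sections 3 and 4 treat heavy changers and general workloads, and Section 5 addresses running time. Section 6 discusses related work, and Section 7 concludes. All proofs are in the Appendix.

## 2. Problem Formulation

Table 1 lists the notation shared by all sections. We assume $n,N\ge2$ and $0<\epsilon\le1/8$ throughout.

Table 1: Shared notation.

| Notation | Meaning |
|---|---|
| $n$ | number of keys |
| $f,g$ | per-key sums of the baseline and of the later epoch |
| $U,\Delta$ | bounds on the volume of an epoch and on the total change |
| $\phi,\epsilon,H$ | threshold, with $\epsilon=\phi/\Delta$ and $H=U/\phi$ |
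| $Q$ | workload of $N$ linear queries, $Q\in[-1,1]^{N\times n}$ |
| $\lVert\cdot\rVert_{\max}$ | largest absolute entry of a matrix |

### *2.1. Detection against a Stored Epoch*

The inputs are $f,g\in\mathbb Z_{\ge0}^n$ with $\|f-g\|_1\le\Delta$. An *encoder* maps $f$ to a bit string, the digest. A *decoder* receives the digest and $g$, and estimates $Q(f-g)$. Both are deterministic. The digest has *error* $\epsilon\Delta$ if every coordinate of the estimate is within $\epsilon\Delta$ of the truth for every such pair $f,g$.

Heavy changer detection is the case $Q=I$. With error $\phi/4$, we report the keys whose estimated change has magnitude at least $3\phi/4$. This reports every heavy changer and no key that changed by less than $\phi/2$.

Our lower bounds hold for the wider class of *zero-error protocols*. Here the holders of $f$ and $g$ may interact and share random coins, and the holder of $g$ must always output a correct estimate. The cost is the expected number of bits exchanged on the worst input.

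### *2.2. Linear Sketches*

Let $\mathrm{rk}_\epsilon(Q)$ be the least rank of a matrix $Q'$ with $\|Q-Q'\|_{\max}\le\epsilon$. The following two facts are known.

**Lemma 1.** *A linear summary $f\mapsto Rf$ with error $\epsilon\Delta$ on nonnegative real inputs needs $\mathrm{rk}_\epsilon(Q)$ rows, and this many suffice. If $n\ge\epsilon^{-2}$, then $\mathrm{rk}_\epsilon(I)=\Omega(\epsilon^{-2})$.*

**Lemma 2** (see [17]). *There is a matrix $R\in\{\pm1/\sqrt m\}^{m\times n}$ with $m=O(\epsilon^{-2}\log n)$ and $\|R^TR-I\|_{\max}\le\epsilon$.*

Lemma 1 holds even though the decoder knows $g$. Thus knowledge of the later epoch does not help a linear summary.

### *2.3. Our Approach: Overview*

A first attempt is to round each $f_i$ to a multiple of $\phi$ and let the decoder repair the disagreements with the rounded $g$. This fails because many keys lie near a rounding boundary, and a small total change can push them all across. We instead round all coordinates jointly, using a cell whose volume grows slowly when the possible changes are added to it. The digest size is essentially the logarithm of this growth.

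## 3. Size-Optimal Digests

### *3.1. Data Structure*

Fix a sketch matrix $R\in\mathbb R^{m\times n}$ whose columns have Euclidean norm at most $\gamma$. Fix also $V\in\mathbb R^{N\times m}$ whose rows have Euclidean norm at most one. The encoder sees only $x=Rf$, and the decoder sees only $y=Rg$. They should agree on a point $c$ with $\|V(x-c)\|_\infty\le\psi$, for a given tolerance $\psi$. Put $K=\gamma\Delta/\psi$.

Let $a=\sqrt{2\ln(4N)}$, and choose units so that $\psi=a+1$. With $B$ the Euclidean unit ball of $\mathbb R^m$, define

$$T=\{Rz:\|z\|_1\le\Delta\},\qquad P=\{u\in\sqrt m\,B:\|Vu\|_\infty\le a\},\qquad W=2T+\Big(\sqrt m+\tfrac2{\sqrt m}\Big)B .$$

Here $P$ is the rounding cell, and $W$ covers every codeword that the decoder may consider. Let $M=\lceil\operatorname{diam}W\rceil+1$. The *codebook* is a discrete subset of $\mathbb R^m$ that is invariant under $M\mathbb Z^m$. We number its classes modulo $M\mathbb Z^m$, and the *index* of a codeword is the number of its class.

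### *3.2. Encoding and Detection*

**Algorithm 1** Digest of a sketch

*Encoder.*

1. Round $x$ to a nearest point $\bar x$ of the grid $\frac1m\mathbb Z^m$, and choose a codeword $c\in\bar x+P$.
2. Find the least prime $q$ modulo which the index of $c$ differs from the indices of all other codewords in $\bar x+W$.
3. Output $q$ and the index of $c$ modulo $q$.

*Decoder.* Find the codeword $c$ in $y+T+(\sqrt m+1/\sqrt m)B$ whose index has the given residue. Output $V(c-y)$.

### *3.3. Analysis*

Lemma 3 bounds the growth of the cell, and Lemma 4 supplies the codebook.

**Lemma 3.** *The ratio $\Gamma=\operatorname{vol}W/\operatorname{vol}P$ satisfies $\ln\Gamma=O(1+K\sqrt{\log n\log N})$.*

**Lemma 4.** *Let $t=1+m\ln(mM)$. There is a codebook such that, for every grid point $\bar x$, the set $\bar x+P$ contains a codeword and $\bar x+W$ contains at most $3\Gamma t$ codewords.*

**Lemma 5.** *With this codebook, Algorithm 1 estimates every coordinate of $VR(f-g)$ within $\psi$. Its digest has $O(K\sqrt{\log n\log N}+\log 2m)$ bits.*

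### *3.4. Parameter Selection*

For heavy changers, we take $R$ from Lemma 2 with parameter $\epsilon/2$, and set $V=R^T$ and $\psi=\epsilon\Delta/2$.

**Theorem 1.** *For $Q=I$ and every $\Delta$, there is a digest of $O(\epsilon^{-1}\log n)$ bits with error $\epsilon\Delta$, regardless of $U$. The encoder needs only $Rf$ and the decoder only $Rg$, where $R$ has $O(\epsilon^{-2}\log n)$ rows. Conversely, if $n\ge\epsilon^{-2}$ and $U\ge\Delta\ge1/\epsilon$, every zero-error protocol with error $\epsilon\Delta$ costs $\Omega(\epsilon^{-1}\log n)$ bits.*

The bound $\Delta$ need not be known in advance.

**Corollary 1.** *For epochs of volume at most $U\ge2$, a digest of $O(\epsilon^{-1}\log n\log U)$ bits estimates the change of every key within $\epsilon\max\{1,\|f-g\|_1\}$.*

### *3.5. Comparisons with Existing Techniques*

Table 2 compares the stored summaries. The earlier methods compare two summaries of equal size, whereas a digest is compared with a larger description of the later epoch.

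Table 2: Summaries for heavy changer detection, with $\delta$ the failure parameter.

| Method | Stored size | False negatives | Later epoch given as |
|---|---|---|---|
| Misra–Gries [15] | $O(H)$ counters | none | same summary |
| LD-Sketch [9] | $O(H\log\frac1\delta)$ counters, expected | none | same summary |
| Count-Min with medians [4] | $O(\epsilon^{-1}\log\frac n\delta)$ counters | probability $\delta$ | same summary |
| Incoherent sketch [17] | $O(\epsilon^{-2}\log n)$ counters | none | same summary |
| Theorem 1 | $O(\epsilon^{-1}\log n)$ bits | none | incoherent sketch |
| Theorem 3 | $O(\epsilon^{-1}(\log n+\log^3H))$ bits | none | per-key sums |

## 4. General Workloads

Changes are also monitored for address prefixes, ranges, and other aggregates. We now allow any $Q\in[-1,1]^{N\times n}$.

### *4.1. Design*

The factorization norm $\gamma_2(Q)$ is the least $\gamma$ for which $Q=VR$ with $V$ and $R$ as in Section 3.1. Define

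$$\rho_\epsilon(Q)=\min\big\{\operatorname{rank}Q_1+\gamma_2(Q_2)/\epsilon\ :\ \|Q-Q_1-Q_2\|_{\max}\le\epsilon\big\}.$$

Our digest is a hybrid. It answers $Q_1$ with $\operatorname{rank}Q_1$ rounded linear counters, and it answers $Q_2$ with Algorithm 1.

### *4.2. Analysis*

We show that every protocol gives rise to such a decomposition. Call a compact set $A\subseteq[0,n]^n$ *$s$-consistent* if it has volume at least $2^{-s}n^n$ and

$$\|Q(a-a')\|_\infty\le3\epsilon\qquad\text{for all }a,a'\in A\text{ with }\|a-a'\|_1\le1/2 .$$

**Lemma 6.** *Let $\Delta\ge n/\epsilon$ be an integer and let $U\ge n^2\Delta$. A zero-error protocol with error $\epsilon\Delta$ and cost $s$ yields a $(2s+1)$-consistent set.*

**Lemma 7.** *If an $s$-consistent set exists and $s\ge1$, then there are $Q_1,Q_2$ with*

$$\|Q-Q_1-Q_2\|_{\max}\le48\epsilon,\qquad\operatorname{rank}Q_1=O(s\log N),\qquad\gamma_2(Q_2)=O(\epsilon s\sqrt{\log N}).$$

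### *4.3. Parameter Selection*

We choose $Q_1$ and $Q_2$ to attain $\rho_\epsilon(Q)$.

**Theorem 2.** *Let $Q\in[-1,1]^{N\times n}$.*

*(a) For every $\Delta$, there is a digest with error $3\epsilon\Delta$ and $O((1+\rho_\epsilon(Q))\log(nN/\epsilon))$ bits.*

*(b) Let $\Delta\ge n/\epsilon$ be an integer and let $U\ge n^2\Delta$. If a zero-error protocol has error $\epsilon\Delta$ and cost at most $s$, where $s\ge1$, then $\rho_{48\epsilon}(Q)=O(s\log N)$.*

**Corollary 2.** *Under the assumptions of Theorem 2(b), $Q$ has a deterministic linear sketch with error $96\epsilon\Delta$ and $O(s^2\log^2(nN))$ rows.*

### *4.4. Discussion*

Up to the stated losses, neither interaction nor zero-error randomization improves on one deterministic message. By Lemma 1 and Theorem 1, the square in Corollary 2 cannot be reduced.

As an example, let $n$ be a power of two and let $Q$ have one row for each binary prefix. Every column has $1+\log_2n$ ones. Lemma 5 with $V=I$ and $R=Q$ estimates the changes of all prefixes within $\epsilon\Delta$ from $O(\epsilon^{-1}\log^{3/2}n)$ bits.

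## 5. Polynomial-Time Digests

Algorithm 1 searches an exponentially large codebook. We now build codewords along a binary tree, keeping a list of polynomial size at every node. A hard limit on the rounding error of each subtree would bring back the boundary problem of Section 2.3. We therefore pass excess error up the tree through a few capped counters. An excess that overflows into a higher counter travels further before it is absorbed, and we show that it is correspondingly rarer.

### *5.1. Data Structure*

Consider a complete binary tree with $m=2^D$ leaves, where $D\ge2$. Put

$$J=\lfloor\log_2D\rfloor+1,\qquad\alpha=\frac J{6D},\qquad L=m^{30},\qquad\eta=DL,\qquad E=1800D^2L .$$

For $0\le a\le2^{J+1}$, define the *price* $\lambda(a)=e^{\alpha(a-2^{J+1})}/L$. Since $D<2^J\le2D$, every price lies in $[\frac1{2DL},\frac1L]$. For a height $0\le h\le D$ and a counter $0\le j\le J$, define

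$$d_{j,h}=2^j(\lfloor h/2^j\rfloor+2),\qquad\lambda_{j,h}=\lambda(d_{j,h}),\qquad\sigma_{j,h}=\lambda_{j,h}\big(1-e^{-\alpha2^{j-1}}\big).$$

Fix integer *caps* $\tau_{j,h}$ and integer *steps* $\ell_h$ with

$$60\cdot2^j\le\sigma_{j,h}\tau_{j,h}\le61\cdot2^j,\qquad\tfrac14\le\sigma_{0,h}\ell_h\le\tfrac12 .$$

Each height $h\ge1$ has two more nonnegative integer parameters, an *allowance* $b_h$ and a *filter length* $k_h$. A vector $u\in\mathbb Z^{2^h}$ of rounding errors determines counters $t_0(u),\dots,t_J(u)$ as follows.

**Algorithm 2** Counters of $u$ at height $h$

1. If $h=0$, set $o_0=|u|$ and $a_0=\dots=a_J=0$.
2. If $h\ge1$, split $u$ into halves $u',u''$ and let $s_j=t_j(u')+t_j(u'')$. Let $2^r$ be the largest power of two dividing $h$. Set $o_0=(s_0-b_h)^+$. Set $a_j=s_{j+1}$ for $j<r$, set $a_r=0$, and set $a_j=s_j$ for $j>r$.
3. For $j=0,\dots,J-1$, set $t_j=\min\{a_j+o_j,\tau_{j,h}\}$ and $o_{j+1}=a_j+o_j-t_j$.
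4. Set $t_J=a_J+o_J$.

We call the last counter $S(u)=t_J(u)$ the *spill* of $u$.

The encoder and decoder share a table. Each row of the table gives every internal node two independent, uniformly random $\mathbb F_2$-affine hash functions, a *filter* and a *name*. Both act on the binary encoding of a vector indexed by the leaves below that node. Names have $w$ bits, and at a leaf the name is the value itself. A vector *survives* at a node if, at every internal node of that subtree, the filter of the corresponding subvector begins with $k_h$ zeros, where $h$ is the height of the internal node.

### *5.2. Encoding and Detection*

Let $X=4m(E+1)$. The inputs are $x,y\in\{0,\dots,X\}^m$ with $\|x-y\|_1\le\Delta'$. We write $x_v$ for the part of $x$ below node $v$.

The encoder tries each row of the table with each sequence $(b_h,k_h)_h$ from a fixed set $\mathcal P$. Working upward, it computes at each node $v$ the list of surviving vectors $c$ with $S(c-x_v)\le2\eta$. A trial *succeeds* if:

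1. every list has at most $L_{\max}$ entries (otherwise the trial is abandoned at once);
2. the names within each list are distinct; and
3. the root list contains a vector $c$ with $S(c-x)=0$.

The digest identifies a successful trial and gives the root name of $c$. For each lower height, it also gives a Reed–Solomon syndrome of the names of the subvectors $c_v$, long enough to correct $2\Delta'/\eta$ errors.

The decoder builds its own lists upward with the condition $S(c-y_v)\le\eta$, and empties any list longer than $L_{\max}$. It then works downward. Knowing the names at one height, it looks them up in its lists, reads off the names of the two halves, and corrects these with the syndrome. A failed or ambiguous lookup gives arbitrary names.

### *5.3. Analysis*

Define the *energy* $\mathcal E_h(u)=\sum_j\lambda_{j,h}t_j(u)$. Let $Z_h=\sum_ue^{-\mathcal E_h(u)}$ and $\mu_h(u)=e^{-\mathcal E_h(u)}/Z_h$. These quantities are used only in the analysis.

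**Lemma 8.** *For all allowances, $S$ is 1-Lipschitz in the $\ell_1$ norm, and $S(u',u'')\ge S(u')+S(u'')$. Moreover, $\|u\|_\infty\le E+S(u)$ and $\mathcal E_h(u)\le900D+S(u)/L$.*

The next lemma is the central one. It says that spill is rare, although each level changes the distribution by only a bounded factor.

**Lemma 9.** *Let $G=4000$. There are allowances $b_h\in\{0,\ell_h,\dots,599\ell_h\}$ such that $\mu_h(S=0)\ge3/4$ for every $h$. For these allowances and $h\ge1$, there is $\nu_h\in[1/G,1]$ with*

$$Z_h=\nu_he^{\lambda(h+1)b_h}Z_{h-1}^2,\qquad\mu_h(u',u'')\le G\,\mu_{h-1}(u')\mu_{h-1}(u'').$$

**Lemma 10.** *One can compute $\mathcal P$, $L_{\max}=m^{O(1)}$, and $w=O(D)$ in time $m^{O(1)}$ so that the following holds. With probability at least $1-2^{-m}$, a random table with $m+\lceil m\log_2(X+1)\rceil$ rows has a successful trial for every $x$.*

**Lemma 11.** *After any successful trial, $\|c-x\|_\infty\le E$, and the decoder recovers $c$ from every $y$ with $\|x-y\|_1\le\Delta'$. The digest has $O(D^2(1+\Delta'/\eta))$ bits. Both procedures run in time $m^{O(1)}$.*

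### *5.4. Parameter Selection*

We select $m=\Theta(H^2\log n)$ and fold the large keys into $m$ positions. The running time then depends on $n$ only through $\log n$.

**Theorem 3.** *Let $f$ and $g$ have volume at most $U$ and be given as lists of nonzero sums. Let $\phi=\epsilon\Delta$ be rational, with $H=U/\phi\ge2$. A uniformly random table of $\mathrm{poly}(H,\log n)$ bits has the following property with probability at least $1-1/n$. For all $f,g$ with $\|f-g\|_1\le\Delta$, it yields a digest of*

$$O\big(\epsilon^{-1}(\log n+\log^3H)\big)$$

*bits that estimates the change of every key within $\phi$. Given the table, encoding and decoding are deterministic and take time polynomial in the input length, $H$, $1/\epsilon$, and $\log n$.*

A bad table can only make the encoder report failure. It never causes a wrong answer. The exponent of the running time is very large, and we do not claim that the construction is practical.

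## 6. Related Work

**Change detection.** Cormode and Muthukrishnan [3] measure heavy changes against the total change and use randomized linear sketches. Huang and Lee [9] remove false negatives by combining counters with sketches. Nelson, Nguyễn, and Woodruff [17] give the deterministic linear sketches used in Theorem 1. Bulánek et al. [2] use matrix factorizations to build randomized sketches for general workloads.

**Linear and nonlinear summaries.** Ganguly [8] proves an $\Omega(\epsilon^{-2})$ bound for deterministic algorithms on turnstile streams of unrestricted length. Li, Nguyễn, and Woodruff [13] reduce general turnstile algorithms to linear sketches, and Kallaugher and Price [10] separate the two on restricted streams. These results concern states that are updated item by item. A digest is formed once, so they do not apply to it.

**Coding with side information.** Quantizing and then hashing is the method of Wyner and Ziv [22], and Orlitsky [19] studies worst-case exact recovery. Davies et al. [5] quantize with lattices so that the error depends on the distance between the inputs. They measure distance and error in the same norm and send $\Omega(n)$ bits. Mitzenmacher and Morgan [16] give randomized protocols for approximate reconciliation of point sets.

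**Techniques.** The stability of nearly spherical rounding cells is the theme of Kindler et al. [11]. Lemma 4 is a random covering in the manner of Erdős and Rogers [7]. The norm $\gamma_2$ is a standard tool in communication complexity [14], and Corollary 2 uses its known relation to approximate rank [12]. Lemma 7 is an argument of Cramér–Rao type, similar in spirit to lower bounds for unbiased private estimation [18]. Merging and filtering lists along a tree goes back at least to Wagner [21].

## 7. Conclusions

When the detector holds the later epoch or its linear sketch, deterministic heavy changer detection needs a stored summary of only $O(\epsilon^{-1}\log n)$ bits. A polylogarithmically larger summary can be handled in polynomial time from per-key sums, given a random table. For general workloads and large volumes, a mixture of rank and factorization norm determines the optimal size, up to logarithmic factors and a constant factor in $\epsilon$. We have not determined whether two summaries of size nearly linear in $1/\epsilon$ can be compared deterministically with each other, without further access to either epoch.

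## Appendix: Proofs

### *Proof of Lemma 1*

Let $z\in\ker R$ with $\|z\|_1\le\Delta$, and take $g$ with large entries. The baselines $g+z$ and $g-z$ have the same summary, so $\|Qz\|_\infty\le\epsilon\Delta$. By the Hahn–Banach theorem, each row of $Q$ agrees on $\ker R$ with a vector of $\ell_\infty$ norm at most $\epsilon$. Their difference lies in the row space of $R$, so $\operatorname{rank}R\ge\mathrm{rk}_\epsilon(Q)$. Conversely, a basis of the rows of an approximating matrix is a valid sketch.

If $\|Q'-I\|_{\max}\le\epsilon$, then

$$\operatorname{rank}Q'\ge\frac{(\operatorname{tr}Q')^2}{\|Q'\|_F^2}\ge\frac{(1-\epsilon)^2n^2}{(1+\epsilon)^2n+\epsilon^2n^2},$$

which is $\Omega(\epsilon^{-2})$ for $n\ge\epsilon^{-2}$. □

### *Proof of Lemma 3*

We compare both sets with the ball $\sqrt m\,B$. For $u$ uniform in this ball and $\|v\|_2\le1$, the spherical cap bound [1] gives $\Pr\{|\langle v,u\rangle|>a\}\le2e^{-a^2/2}=1/(2N)$. Hence $P$ has at least half the volume of the ball.

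The set $T$ is the convex hull of $2n$ vectors of norm at most $K\psi$. For a standard Gaussian vector $\xi$,

$$\omega:=\mathbb E\max_{v\in T}\langle\xi,v\rangle\le K\psi\sqrt{2\ln2n}=O\big(K\sqrt{\log n\log N}\big).$$

Urysohn's inequality [20] states that $(\operatorname{vol}W/\operatorname{vol}B)^{1/m}$ is at most the average of $\max_{v\in W}\langle\theta,v\rangle$ over unit vectors $\theta$. This average equals $\sqrt m+2/\sqrt m+2\omega/\mathbb E\|\xi\|_2$, and $\mathbb E\|\xi\|_2\ge\sqrt{m/2}$. Therefore

$$\Gamma\le2\Big(1+\frac{2+3\omega}m\Big)^m\le2e^{2+3\omega}.\qquad\square$$

### *Proof of Lemma 4*

Take a Poisson process of intensity $t/\operatorname{vol}P$ on $\mathbb R^m/M\mathbb Z^m$ and extend it periodically. Since $P\subseteq W$ and $M>\operatorname{diam}W$, the numbers of codewords in $\bar x+P$ and $\bar x+W$ are Poisson with means $t$ and $\Gamma t$. The first is zero with probability $e^{-t}$. The second exceeds $3\Gamma t$ with probability at most $e^{(e-1)\Gamma t-3\Gamma t}\le e^{-t}$. There are $(mM)^m$ grid points modulo the period, so the total failure probability is at most $2/e<1$. □

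### *Proof of Lemma 5*

We have $\|x-\bar x\|_2\le1/\sqrt m$ and $x-y\in T=-T$. Thus the decoder's search region contains $c$ and is contained in $\bar x+W$. Distinct codewords in $\bar x+W$ have distinct indices, because $M>\operatorname{diam}W$. The choice of $q$ therefore makes $c$ the only match. The error is $\|V(c-x)\|_\infty\le a+1=\psi$.

The sets $\bar x+W$ cover the space, so there are at most $I=3\Gamma t(mM)^m$ indices. The product of the relevant index differences is at most $I^{3\Gamma t}$ in absolute value. By Chebyshev's bound, the product of the primes up to $y$ is $2^{\Omega(y)}$. Hence $q=O(\Gamma t\log I)$, and the digest has $O(\log q)=O(\log(2\Gamma t))$ bits. The claim follows from Lemma 3 and $M=O(\sqrt m+K\sqrt{\log N})$. □

### *Proof of Theorem 1*

With the parameters of Section 3.4, we have $\gamma=1$, $K=2/\epsilon$, and $N=n$. Lemma 5 estimates $R^TR(f-g)$ within $\epsilon\Delta/2$ from $O(\epsilon^{-1}\log n)$ bits. By Lemma 2, each coordinate of this vector is within $\epsilon\Delta/2$ of the corresponding coordinate of $f-g$.

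For the lower bound, let $g=0$. Let $f$ equal $\lceil3\epsilon\Delta\rceil$ on a set of $k=\lfloor1/(4\epsilon)\rfloor$ keys and zero elsewhere. Then $\|f\|_1\le\Delta$, and the output determines the set. For fixed coins, the transcripts form a prefix-free code for these sets. Their average length is at least $\log_2\binom nk=\Omega(\epsilon^{-1}\log n)$. □

### *Proof of Corollary 1*

Let $\epsilon'=\epsilon/6$. Store a digest with parameter $\epsilon'$ for each $\Delta=2^k$, where $0\le k\le\lceil\log_22U\rceil$. Let $z_k$ be the decoded estimate, or zero if decoding fails. Output $z_k$ for the least $k$ such that $\|z_k-z_l\|_\infty\le2\epsilon'2^l$ for all $l>k$.

The least $k^*$ with $2^{k^*}\ge\|f-g\|_1$ meets this condition, so $k\le k^*$. The error is at most $3\epsilon'2^{k^*}\le\epsilon\max\{1,\|f-g\|_1\}$. □

### *Proof of Lemma 6*

We examine the inputs with no change. Fix the coins so that the protocol is correct on all inputs and has average cost at most $s$ over the pairs $(f,f)$ with $f\in\{0,\dots,n\Delta-1\}^n$. At least half of these pairs cost at most $2s$ bits. Hence a set $A_0$ containing at least a $2^{-2s-1}$ fraction of the vectors $f$ shares one transcript.

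Let $f,f'\in A_0$ with $\|f-f'\|_1\le\Delta$. The input $(f,f')$ has the same transcript and the same output as $(f',f')$. Thus $\|Q(f-f')\|_\infty\le2\epsilon\Delta$.

Set $A=(A_0+[0,1]^n)/\Delta$, which has the required volume. Two points $a,a'\in A$ at distance at most $1/2$ come from vectors $f,f'\in A_0$ at distance at most $\Delta/2+n\le\Delta$. Therefore $\|Q(a-a')\|_\infty\le2\epsilon+n/\Delta\le3\epsilon$. □

### *Proof of Lemma 7*

We place a Lipschitz density near $A$ and recover $Q$ from it by integration by parts. This gives the decomposition for half of the rows, and we then repeat.

*Step 1: a Lipschitz extension.* Let $\Omega$ be the set of points at $\ell_1$ distance less than $1/8$ from $A$. For $y\in\Omega$, define

$$F_j(y)=\min\big\{(Qa)_j+48\epsilon\|y-a\|_1\ :\ a\in A,\ \|y-a\|_1\le1/4\big\}.$$

Any two admissible points $a$ are within distance $1/2$, so their values $(Qa)_j$ differ by at most $3\epsilon$. Comparison with a nearest point of $A$ shows that a minimizer has $\|y-a\|_1\le1/8+1/16$. It therefore remains admissible when $y$ moves by at most $1/16$. Hence $F_j$ is locally Lipschitz, with $|\partial_iF_j|\le48\epsilon$ almost everywhere.

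Put $u(y)=Qy-F(y)$. This function is bounded on $\Omega$, and $\|u\|_\infty\le3\epsilon$ on $A$.

*Step 2: the density.* Let $\chi(y)=1-8\operatorname{dist}_1(y,A)$, $k=9s+2$, and $\beta=s/(\epsilon^2N)$. Define $p=\chi^ke^{-\beta\|u\|_2^2/2}$ on $\Omega$, and $p=0$ elsewhere. Let $Z$ be the average of $p$ over $[-1/8,n+1/8]^n$, a box of volume at most $2n^n$. The contribution of $A$ gives

$$Z\ge2^{-s-1}e^{-9s/2}\ge e^{-6s}.$$

Write $\mathbb E$ and $\|\cdot\|_{L^2}$ for the probability measure proportional to $p$. We have $\mathbb E\,e^{\beta\|u\|_2^2/2}\le1/Z$. Jensen's inequality gives the first bound below, and splitting at $\chi=1/2$ gives the second:

$$\beta\,\mathbb E\|u\|_2^2\le12s,\qquad\mathbb E\chi^{-2}\le4+2^{2-k}/Z\le5.\tag{1}$$

*Step 3: integration by parts.* Let $q_i$ be column $i$ of $Q$. Then $-\partial_i\ln p=\xi_i+\beta\langle q_i,u\rangle$ on $\Omega$, where

$$\xi_i=-k\,\partial_i\chi/\chi-\beta\langle\partial_iF,u\rangle .$$

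Since $|\partial_i\chi|\le8$ and $\|\partial_iF\|_2\le48\epsilon\sqrt N$, the bounds (1) give

$$\|\xi_i\|_{L^2}\le8\sqrt5\,k+48\sqrt{12}\,s=O(s).$$

Each function $u_jp$, extended by zero, is Lipschitz and compactly supported. Thus $\int\partial_i(u_jp)=0$. With $\Sigma=\beta\,\mathbb E[uu^T]$, this reads

$$q_i=\mathbb E[\partial_iF]+\mathbb E[\xi_iu]+\Sigma q_i.\tag{2}$$

*Step 4: splitting the spectrum.* The matrix $\Sigma$ is positive semidefinite, with trace at most $12s$. Let $\Pi$ project onto the span of its eigenvectors with eigenvalue at most $1/2$. Then $Q_1=\Sigma(I-\Pi)Q$ has rank at most $24s$. Define

$$\zeta_i=\xi_i+\beta\langle\Pi q_i,u\rangle,\qquad(Q_2)_{ji}=\mathbb E[u_j\zeta_i].$$

By (2), the entries of $Q-Q_1-Q_2$ are $\mathbb E[\partial_iF_j]$, which have magnitude at most $48\epsilon$.

We next bound $\zeta_i$. Every $v$ in the range of $\Pi$ satisfies $\|\langle v,u\rangle\|_{L^2}\le\|v\|_2/\sqrt{2\beta}$. By the Cauchy–Schwarz inequality, $\|\Pi\,\mathbb E[\xi_iu]\|_2\le\|\xi_i\|_{L^2}/\sqrt{2\beta}$. Apply $\Pi$ to (2), and note that $I-\Sigma$ has an inverse of norm at most 2 on the range of $\Pi$. We obtain

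$$\sqrt\beta\,\|\Pi q_i\|_2\le96\epsilon\sqrt{\beta N}+\sqrt2\,\|\xi_i\|_{L^2}=O(s).$$

Hence $\|\zeta_i\|_{L^2}\le\|\xi_i\|_{L^2}+\sqrt{\beta/2}\,\|\Pi q_i\|_2=O(s)$.

By (1), at least half of the rows have $\|u_j\|_{L^2}^2\le24\epsilon^2$. On these rows, $Q_2$ is a matrix of inner products between vectors of norm $O(\epsilon)$ and vectors of norm $O(s)$. Its $\gamma_2$ norm there is $O(\epsilon s)$.

*Step 5: all rows.* The set $A$ is also $s$-consistent for the remaining rows, so we repeat the argument on them. After $O(\log N)$ rounds every row is covered. The ranks of the blocks add up to $O(s\log N)$. Normalize the row vectors in each factorization to norm at most one, and take the direct sum of the inner product spaces. The column vectors then have norm $O(\epsilon s\sqrt{\log N})$. □

### *Proof of Theorem 2 and Corollary 2*

For (a), note that $\rho_\epsilon(Q)\le n$. Hence $\|Q_2\|_{\max}\le\gamma_2(Q_2)\le n$ and $\|Q_1\|_{\max}\le n+2$. Factor $Q_2$ with inner dimension at most $n$. Lemma 5 answers $Q_2$ within $\epsilon\Delta$ from $O((1+\gamma_2(Q_2)/\epsilon)\log(nN))$ bits.

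If $r=\operatorname{rank}Q_1>0$, choose $r$ rows of $Q_1$ that span a parallelepiped of maximum volume. By Cramer's rule, every row of $Q_1$ is a combination of them with coefficients in $[-1,1]$. For each chosen row $v$, the decoder can determine the integer $\lfloor r\langle v,f\rangle/(\epsilon\Delta)\rfloor$ up to $\pm O(rn/\epsilon)$ from $g$. Its $O(\log(n/\epsilon))$ lowest bits therefore determine it exactly. These $r$ integers answer $Q_1$ within $\epsilon\Delta$. The remainder $Q-Q_1-Q_2$ adds error at most $\epsilon\Delta$.

Part (b) follows from Lemmas 6 and 7.

For the corollary, apply the Johnson–Lindenstrauss lemma to the factorization of $Q_2$ from Lemma 7, as in [12]. It gives a matrix within $48\epsilon$ of $Q_2$ entrywise, of rank $O(\gamma_2(Q_2)^2\epsilon^{-2}\log(nN))=O(s^2\log^2(nN))$. Add $Q_1$ and use a basis of the rows as the sketch. □

### *Proof of Lemma 8*

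Every operation in Algorithm 2 is nonexpansive in $\ell_1$. In particular, the split $y\mapsto(\min\{y,\tau\},(y-\tau)^+)$ is an isometry. Hence $S$ is 1-Lipschitz. Since $h<2^J$, we have $r<J$ and $a_J=s_J$, which gives superadditivity.

The inequality $1/(1-e^{-y})\le1+1/y$ gives

$$\sum_{j<J}\lambda_{j,h}\tau_{j,h}\le61\sum_{j<J}(2^j+2/\alpha)\le61\cdot14D\le900D .$$

As $\lambda_{J,h}=1/L$, this proves the energy bound. All prices are at least $1/(2DL)$, so it also gives $\sum_{j<J}\tau_{j,0}\le E$. At a leaf the counters sum to $|u_i|$. Thus $|u_i|\le E+S(u_i)\le E+S(u)$. □

### *Proof of Lemma 9*

We write $\mu_h$ as a reweighting of $\mu_{h-1}\otimes\mu_{h-1}$ in which every overflow is penalized. We omit the index $h$ where it is clear, and set $\lambda_{-1}=\lambda(h+1)$.

*Step 1: reweighting.* The definition of $d_{j,h}$ gives three facts:

- We have $2^j<d_{j,h}-h\le2^{j+1}$.
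- For $j\ge1$, we have $d_{j,h}-d_{j-1,h}\ge2^{j-1}$. Since also $d_{0,h}=h+2$, it follows that $\lambda_j-\lambda_{j-1}\ge\sigma_j$ for all $j\ge0$.
- Line 2 of Algorithm 2 moves each $s_{j'}$ with $j'\ge1$ to some $a_j$ with $j\le j'$ and $d_{j,h}=d_{j',h-1}$. Its price is unchanged, and $\sigma_{j,h}\le\sigma_{j',h-1}$. The one remaining $a_j$ is zero.

For $h\ge1$, substitute $t_j=a_j+o_j-o_{j+1}$, with $o_{J+1}=0$, into the energy. Using $\lambda_{0,h-1}=\lambda_{-1}$ and $o_0-s_0=(b_h-s_0)^+-b_h$, we obtain

$$e^{-\mathcal E_h(u)}=e^{\lambda_{-1}b_h}\,e^{-\mathcal E_{h-1}(u')-\mathcal E_{h-1}(u'')}\,\Psi(u),$$

where

$$\Psi=\exp\Big(-\lambda_{-1}(b_h-s_0)^+-\sum_{j=0}^J(\lambda_j-\lambda_{j-1})o_j\Big)\le\exp\Big(-\sum_{j=0}^J\sigma_jo_j\Big)\le1 .$$

Let $\mathbb E$ refer to $\mu_{h-1}\otimes\mu_{h-1}$, and let $\nu_h=\mathbb E\Psi$. Then $\mu_h$ has density $\Psi/\nu_h$ with respect to this product. Both displayed claims of the lemma follow once $\nu_h\ge1/G$.

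For $h=0$, let $\mathbb E$ refer to the law on $\mathbb Z$ proportional to $e^{-\lambda(1)|u|}$, and omit the term $\lambda_{-1}(b_h-s_0)^+$ from $\Psi$. Again $\mu_0$ has density $\Psi/\nu_0$, where $\nu_0=\mathbb E\Psi$.

We prove by induction on $h$ that $\nu_h\ge1/G$ and that, for $1\le j\le J$,

$$M_{j,h}:=\mathbb E_{\mu_h}\big[e^{\sigma_jt_j}\mathbf 1_{t_j>0}\big]\le(8G)^{-(d_{j,h}-h)}.\tag{3}$$

Summing (3) over $j$ shows that $t_1=\dots=t_J=0$ with $\mu_h$-probability at least $3/4$. This includes the claim about the spill.

*Step 2: choosing the allowance.* Let $h\ge1$. By induction, $s_1=\dots=s_J=0$ with probability at least $1/2$. Since $\alpha\le1/6$, we always have

$$s_0\le2\tau_{0,h-1}\le488e^\alpha\ell_h<600\ell_h .$$

So for some $b_h\in\{0,\ell_h,\dots,599\ell_h\}$, the event

$$s_1=\dots=s_J=0,\qquad b_h\le s_0<b_h+\ell_h$$

has probability at least $1/1200$. On this event all $a_j$ vanish and $o_0<\ell_h\le\tau_0$, so $o_1=\dots=o_J=0$. Since $\lambda_0-\lambda_{-1}\le2\sigma_0$, we get $\Psi\ge1/e$ there. Thus $\nu_h\ge1/(1200e)\ge1/G$.

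For $h=0$, we have $\lambda(1)\ell_0\ge e^{-\alpha}/(2\alpha)>2$. Hence $|u|<\ell_0$ with probability at least $1-2e^{-2}$. On this event again $\Psi\ge1/e$, so $\nu_0\ge1/G$.

*Step 3: overflows are rare.* Let $j\ge1$. We use $t_j\le a_j+o_j$ and the bound on $\Psi$, and separate the cases $a_j>0$ and $a_j=0$. This gives

$$\nu_hM_{j,h}\le\mathbb E\big[e^{\sigma_ja_j}\mathbf 1_{a_j>0}\big]+\mathbb E\big[e^{-\sigma_{j-1}o_{j-1}}\mathbf 1_{o_j>0}\big].$$

If $a_j$ is identically zero, the first term vanishes. Otherwise $a_j=t_{j'}(u')+t_{j'}(u'')$ for some $j'\ge1$, and by Step 1 and induction the first term is at most

$$2M_{j',h-1}(1+M_{j',h-1})\le4(8G)^{-(d_{j,h}-h)-1}.$$

The same reasoning gives $\mathbb E\,e^{\sigma_{j-1}a_{j-1}}\le4$. If $o_j>0$, then $o_{j-1}>\tau_{j-1}-a_{j-1}$. The second term is therefore at most

$$4e^{-\sigma_{j-1}\tau_{j-1}}\le4e^{-30\cdot2^j}\le4(8G)^{-2^{j+1}-1}\le4(8G)^{-(d_{j,h}-h)-1},$$

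where we used $\ln(8G)<11$. Adding the two terms and dividing by $\nu_h\ge1/G$ proves (3). □

### *Proof of Lemma 10*

We choose filter lengths that keep the lists polynomial, and use a second moment bound to show that a vector without spill survives.

*Step 1: parameters.* Use the allowances of Lemma 9. At a leaf, $|u|/(2DL)\le\mathcal E_0(u)\le|u|/L$, so $L\le Z_0\le5DL$. A vector at height $h$ survives with probability $\kappa_h$, where $\kappa_0=1$ and $\kappa_h=2^{-k_h}\kappa_{h-1}^2$. Choose each $k_h\ge0$ so that $L\le\kappa_hZ_h<2L$. This is possible because

$$\kappa_{h-1}^2Z_h=\nu_he^{\lambda(h+1)b_h}(\kappa_{h-1}Z_{h-1})^2\ge L^2/G\ge L .$$

Given $b_h$, the same formula confines $k_h$ to an explicit set of $O(1)$ values, or $O(\log D)$ values when $h=1$. These values are $O(D)$, since $\lambda(h+1)b_h=O(1/\alpha)$. Let $\mathcal P$ contain all sequences formed from these choices and the 600 choices of each $b_h$. Then $|\mathcal P|=m^{O(1)}$. We analyze the sequence just constructed, for a fixed $x$ and a random row.

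*Step 2: list sizes and names.* By Lemma 8, at most $e^{902D}Z_h$ vectors have spill at most $2\eta$. Each list therefore has expected size at most $5DLe^{902D}$. Choose $L_{\max}=m^{O(1)}$ to be at least $20m$ times this bound. By Markov's inequality, condition 1 fails with probability at most $1/10$.

Choose $w=O(D)$ so that $2^w\ge10mL_{\max}^2$ and every leaf value fits in $w$ bits. Names are pairwise independent and independent of the filters. Given condition 1, condition 2 fails with probability at most $1/10$.

*Step 3: a surviving root.* Define

$$Y=\kappa_D^{-1}\sum_{u:\,S(u)=0}\mu_D(u)\,\mathbf 1\{x+u\text{ survives}\}.$$

By Lemma 9, $\mathbb EY\ge3/4$. For vectors $u,\tilde u$ at height $h$, let $\pi(u,\tilde u)\ge1$ be the product of $2^{k_{h'}}$ over the internal nodes at which their subvectors are equal, where $h'$ is the height of the node. Put

$$\Theta_h=\sum_{u,\tilde u}\mu_h(u)\mu_h(\tilde u)\big(\pi(u,\tilde u)-1\big).$$

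The filters are pairwise independent at each node and independent across nodes. Two vectors in the sum for $Y$ therefore both survive with probability $\kappa_D^2\pi(u,\tilde u)$. Hence $\operatorname{Var}Y\le\Theta_D$.

Clearly $\Theta_0=0$. For $h\ge1$, the terms with $u=\tilde u$ contribute at most $\max_u\mu_h(u)/\kappa_h\le1/(\kappa_hZ_h)\le1/L$. For $u\ne\tilde u$, the value of $\pi$ is the product of its values on the two halves. Lemma 9 then gives

$$\Theta_h\le1/L+G^2\big((1+\Theta_{h-1})^2-1\big)\le1/L+3G^2\Theta_{h-1},$$

as long as $\Theta_{h-1}\le1$. Since $3G^2<2^{26}$, induction yields $\Theta_h\le2^{26h}/L\le1/16$. By Chebyshev's inequality, condition 3 fails with probability at most $1/9$.

A row thus succeeds with probability at least $1/2$. The rows are independent, and a union bound over the $(X+1)^m$ inputs finishes the proof. □

### *Proof of Lemma 11*

The bound $\|c-x\|_\infty\le E$ follows from Lemma 8. By superadditivity, both halves of any entry of an encoder list appear in the lists of the children. Each list can therefore be computed by examining at most $L_{\max}^2$ pairs.

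Call a node $v$ *intact* if $\|x_v-y_v\|_1\le\eta$. The descendants of an intact node are intact, and each height has at most $\Delta'/\eta$ nodes that are not intact. Superadditivity gives $S(c_v-x_v)=0$ at every node. By the Lipschitz property and induction on the height, the decoder's list at an intact node contains $c_v$ and is contained in the encoder's list. In particular, it is not emptied and its names are distinct.

Suppose that the decoder knows all the names at one height. Every lookup at an intact node then returns $c_v$, so at most $2\Delta'/\eta$ names at the next height are wrong. A Reed–Solomon syndrome of $O(1+\Delta'/\eta)$ symbols over $\mathbb F_{2^w}$ corrects them in polynomial time. If that syndrome would be longer than the names, the names are sent instead. The decoder thus reaches the leaves, whose names are the entries of $c$.

There are $D$ syndromes with $O(D)$ bits per symbol. The trial and the root name take $O(D)$ further bits. □

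### *Proof of Theorem 3*

We first transmit the values of the large keys, and then their identities.

Let $\theta=\phi/4$ and $\mathcal K=\{i:f_i\ge\theta\}$, so that $|\mathcal K|\le4H$. The product of the pairwise differences in $\mathcal K$ is at most $n^{16H^2}$. By Chebyshev's bound, there is a power of two $m=\Theta(H^2\log n)$, independent of $f$, such that some prime $q\le m$ separates all keys of $\mathcal K$. We take $m\ge\log_2n$. The encoder sends $q$. Define vectors in $\mathbb R^m$, padded with zeros, by

$$x^*_b=\sum_{i\equiv b\ (\mathrm{mod}\ q)}(f_i-2\theta)^+,\qquad y^*_b=\sum_{i\equiv b\ (\mathrm{mod}\ q)}(g_i-2\theta)^+\qquad(0\le b<q).$$

Then $\|x^*-y^*\|_1\le\Delta$. Let $\omega=\theta/(E+1)$, $x=\lfloor x^*/\omega\rfloor$, and $y=\lfloor y^*/\omega\rfloor$. Their entries are at most $X$, and

$$\|x-y\|_1\le\Delta':=4(E+1)/\epsilon+m=O(\eta D/\epsilon).$$

By Lemmas 10 and 11, with a valid table, $O(D^3/\epsilon)$ bits give both parties the same vector $c^*=\omega c$, and $\|c^*-x^*\|_\infty\le\theta$. The table is valid with probability at least $1-2^{-m}\ge1-1/n$.

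Let $\mathcal F=\{i\in\mathcal K:c^*_{i\bmod q}>\theta\}$. For $i\in\mathcal K$, we have $x^*_{i\bmod q}=(f_i-2\theta)^+$. If $i\in\mathcal F$, then $f_i>2\theta$, and $c^*_{i\bmod q}+2\theta$ estimates $f_i$ within $\theta$. If $i\notin\mathcal F$, then $f_i\le4\theta=\phi$, so zero is a valid estimate. It remains to transmit $\mathcal F$.

The decoder computes $\mathcal F'=\{i:g_i\ge3\theta/2,\ c^*_{i\bmod q}>\theta\}$. A key in $\mathcal F\setminus\mathcal F'$ has $f_i>2\theta$ and $g_i<3\theta/2$. A key in $\mathcal F'\setminus\mathcal F$ has $f_i<\theta$ and $g_i\ge3\theta/2$. The two sets therefore differ in at most $2\Delta/\theta=8/\epsilon$ keys.

A BCH syndrome of $O(\epsilon^{-1}\log n)$ bits recovers a set from any set within this distance, in time polynomial in the set sizes, $1/\epsilon$, and $\log n$ [6]. The procedure is deterministic when Berlekamp's root-finding algorithm in characteristic two is used. The decoder obtains $\mathcal F$, estimates $f$ within $\phi$, and subtracts $g$. The total size is

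$$O\big(\epsilon^{-1}(\log n+\log^3m)\big)=O\big(\epsilon^{-1}(\log n+\log^3H)\big).\qquad\square$$
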